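\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{{\bf E}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\N}{{\bf N}}
\newcommand{\R}{{\bf R}}
\newcommand{\T}{{\bf T}}
\newcommand{\x}{{\bf x}}
\newcommand{\dx}{\langle{\bf x}\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Eigenvalue fluctuations of $d$-dimensional Schr\"odinger operators with random decaying potential: critical exponents for smooth test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete Schr\"odinger operator $H$ on the cube $[1,N]^d$, $d\ge1$, with potential $X_x|x|^{-\alpha}$, where the $X_x$ are i.i.d., centered, non-degenerate and have all moments. For every smooth $f$ (of Schwartz class if $X_x$ is unbounded) we determine a critical exponent $\alpha_c$. The fluctuation of $\Tr f(H)$ converges almost surely for $\alpha>\alpha_c$. For $0<\alpha\le\alpha_c$ it satisfies a non-degenerate CLT, with explicit variance asymptotics and a Berry--Esseen bound. We find $\alpha_c=\max\{(d-k)/2,\ d/(2m)\}$, where $k\in\{0,\dots,d\}$ is the codimension of the faces of the cube that carry the linear term, and $m\in\{2,3,5,\infty\}$ is the order of the first non-linear term that survives in the bulk. For $d\ge2$ the boundary can dominate the bulk, and some exponents are attained by entire functions but by no polynomial. For $d=1$ the result extends a theorem of Mashiko, Marui, Maruyama and Nakano, gives the almost sure convergence they conjectured, and yields a fourth exponent $1/10$ for symmetric Bernoulli variables.
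\end{abstract}

\section{Introduction}

The spectral type of a one-dimensional Schr\"odinger operator with random decaying potential changes with the rate of decay \cite{DSS,KLS}. So does the fluctuation of its eigenvalues \cite{N,BGW,M}. For the Anderson model without decay, CLTs for linear statistics are known for $d=1$ (see \cite{PS} and the references there), and Grinshpon and White \cite{GW} treated polynomial statistics in every dimension. Here we study the decaying model in every dimension.

Let $(\Delta u)(x)=\sum_{|y-x|=1}u(y)$ on $\ell^2(\Z^d)$, where $|\cdot|$ is the Euclidean norm. Its spectrum is $I:=[-2d,2d]$. Let $\Delta_\Lambda$ be its restriction to $\Lambda\subset\Z^d$. For $\alpha>0$ and $N\ge2$ set
\begin{gather*}
H_{\alpha,N}:=\Delta_{\Lambda_N}+V,\qquad \Lambda_N:=\{1,\dots,N\}^d,\qquad V(x):=\frac{X_x}{|x|^\alpha},\\
Z_N(f):=\Tr f(H_{\alpha,N})-\E[\Tr f(H_{\alpha,N})].
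\end{gather*}

For $d=1$ and bounded $X_x$, Breuer, Grinshpon and White \cite{BGW} split the polynomials into three subspaces, with $\alpha_c=1/2$, $1/4$ and $1/6$. They proved that $Z_N(f)$ converges a.s.\ if $\alpha>\alpha_c$, and that $(\sum_{n\le N}n^{-\alpha/\alpha_c})^{-1/2}Z_N(f)$ has a Gaussian limit if $\alpha\le\alpha_c$. They also found the polynomials for which this limit is degenerate.

Mashiko, Marui, Maruyama and Nakano \cite[Theorem 1]{M} extended the limit theorems to power series with radius of convergence larger than $2+\|X_x\|_\infty$. They distinguish general $f$ (Case A), even $f$ (Case B), and odd $f$ whose linear term in $V$ cancels in the bulk (Case C). In Cases B and C they obtained convergence in probability for $\alpha>\alpha_c$ and conjectured a.s.\ convergence. They did not determine when the limiting variance is positive in these cases.

We answer the following questions. (1) What is the true critical exponent of a given smooth $f$ in dimension $d$, and what is the true size of $Z_N(f)$? (2) What is the joint limit for several test functions? (3) Which critical exponents occur? Our hypotheses are as follows.

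\begin{assumption}
(1) $\{X_x\}_{x\in\Z^d}$ are independent copies of a real random variable $X$ with all moments finite, $\E[X]=0$ and $\eta^2:=\E[X^2]>0$.

(2) $f$ is real valued. Either $f$ is a Schwartz function, or $|X|\le C_X$ a.s.\ and $f$ is $C^\infty$ on a neighborhood of $[-2d-C_X,2d+C_X]$.
\end{assumption}

We call $X$ \emph{symmetric Bernoulli} if $X^2=\eta^2$ a.s. We write $\N=\{1,2,\dots\}$.

\subsection{The critical exponent}

We attach two indices to $f$. Let $E(\theta):=2\sum_{i=1}^d\cos\theta_i$, let $d\theta$ be the normalized Lebesgue measure on $\T^d=(\R/2\pi\Z)^d$, and put
\[
\gamma(z):=f'(\Delta)(z,0)=\int_{\T^d}f'(E(\theta))e^{iz\cdot\theta}d\theta,\qquad z\in\Z^d .
\]
Let $k=k(f)$ be the least number of non-zero coordinates of a point $j\in\Z^d$ with $\gamma(2j)\ne0$. If there is no such $j$, set $k=d$.

Next, let $f_e$ and $f_o$ be the even and odd parts of $f|_I$, and let
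\[
({\cal E},{\cal O}):=
\begin{cases}
\big({\rm span}\{1,\lambda^2\},\ {\rm span}\{\lambda,\ \lambda^5-20d\lambda^3\}\big)&(X\text{ symmetric Bernoulli}),\\
\big({\rm span}\{1\},\ {\rm span}\{\lambda\}\big)&(\text{otherwise}).
\end{cases}
\]
Define
\[
m=m(f):=\begin{cases}
2&(f_e\notin{\cal E}),\\
3&(f_e\in{\cal E},\ f_o\notin{\cal O}),\\
5&(f_e\in{\cal E},\ f_o\in{\cal O}\setminus{\rm span}\{\lambda\}),\\
\infty&(f_e\in{\cal E},\ f_o\in{\rm span}\{\lambda\}),
\end{cases}
\qquad
\alpha_c(f):=\max\Big\{\frac{d-k}2,\ \frac d{2m}\Big\}.
\]

A \emph{face of codimension $l$} of $\Lambda_N$ is a subset obtained by fixing $l$ coordinates, each to be $1$ or $N$. The only face of codimension $0$ is $\Lambda_N$. For $s>0$ set
\[
G_l(N,s):=\sum_{F:\ {\rm codim}\,F=l}\ \sum_{x\in F}|x|^{-s}.
\]
Comparing with integrals, we find constants $c=c(d,l,s)>0$ such that, as $N\to\infty$,
\begin{equation}\label{G}
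G_l(N,s)\sim\begin{cases}cN^{d-l-s}&(s<d-l),\\ c\log N&(s=d-l),\\ c&(s>d-l).\end{cases}
\end{equation}

The variances are expressed through $\gamma$ and the kernels
\[
K_j(x_1,\dots,x_j):=\lim_{\Lambda\uparrow\Z^d}\frac{\partial^j}{\partial v_{x_1}\cdots\partial v_{x_j}}\Tr f(\Delta_\Lambda+v)\Big|_{v=0}.
\]
These exist and decay rapidly away from the diagonal by Lemma \ref{kernel}. With $\kappa(y):=K_3(0,0,y)$, put
\begin{align*}
\sigma_{1,l}(f)^2&:=\eta^2\sum_{j\in\N^l}\gamma(2j_1,\dots,2j_l,0,\dots,0)^2,\qquad \sigma_{1,0}(f)^2:=\eta^2\gamma(0)^2,\\
\sigma_2(f)^2&:=\frac14K_2(0,0)^2\Var(X^2)+\frac{\eta^4}2\sum_{y\ne0}K_2(0,y)^2,\\
\sigma_3(f)^2&:=\Var\Big(\frac{\kappa(0)}6X^3+\frac{\eta^2}2\sum_{y\ne0}\kappa(y)X\Big)
+\frac{\eta^2\Var(X^2)+\E[X^3]^2}4\sum_{y\ne0}\kappa(y)^2\\
&\qquad+\frac{\eta^6}6\sum_{y,z\ne0,\ y\ne z}K_3(0,y,z)^2 .
\end{align*}
If $m(f)\ge5$, put $\sigma_5(f)^2:=c^2\eta^{10}$, where $c$ is the coefficient of $\lambda^5$ in $f_o$. Finally, let
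\[
s_N(f)^2:=\sigma_{1,k}(f)^2\,G_k(N,2\alpha)+\sigma_m(f)^2\,G_0(N,2m\alpha).
\]
Here and in \eqref{BE}, the term containing $m$ is omitted if $m=\infty$.

\begin{theorem}\label{T1}
Let $d\ge1$ and let the Assumption hold.

(1) $\alpha>\alpha_c(f)$: there is a random variable $Q$ such that $Z_N(f)\to Q$ almost surely and in $L^q$ for all $q<\infty$. If $X$ is bounded and $\alpha>2\alpha_c(f)$, then $Q$ is bounded.

(2) $0<\alpha\le\alpha_c(f)$: we have
\[
s_N(f)\to\infty,\qquad \frac{\Var Z_N(f)}{s_N(f)^2}\to1,\qquad \frac{Z_N(f)}{s_N(f)}\stackrel d\to N(0,1).
\]
Moreover, with $\Phi$ the standard normal distribution function, for large $N$
\begin{equation}\label{BE}
\sup_{y\in\R}\Big|{\bf P}\Big(\frac{Z_N(f)}{\sqrt{\Var Z_N(f)}}\le y\Big)-\Phi(y)\Big|
\le C\,\frac{\big(G_k(N,4\alpha)+G_0(N,4m\alpha)\big)^{1/2}}{s_N(f)^2}\le\frac{C'}{s_N(f)} .
\end{equation}
\end{theorem}

For $d=1$, Case A of \cite{M} with non-zero variance corresponds to $k=0$. Case B has $k=1$, and Case C has $k=1$, $m\ge3$. So Theorem \ref{T1} contains \cite[Theorem 1]{M}, proves the conjectured a.s.\ convergence, and decides when the variances there vanish. It also settles the degenerate cases. For example, let $X$ be symmetric Bernoulli and $f=\lambda^5-20\lambda^3+90\lambda$. It was shown in \cite{BGW} that the limit in the normalization for $\alpha_c=1/6$ is zero. Here $(k,m)=(1,5)$, so the true exponent is $1/10$.

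For $d\ge2$ the boundary can make the variance diverge, which it cannot do for $d=1$. The faces of codimension $k$ contribute $N^{d-k-2\alpha}$ and the bulk contributes $N^{d-2m\alpha}$. The two powers cross at $\alpha=k/(2m-2)$. For example, if $d=3$, $X$ is bounded and $f=\lambda^3-18\lambda$, then $(k,m)=(1,3)$ and $\alpha_c=1$. The variance is of order $N^{3-6\alpha}$ for $\alpha\le1/4$ and of order $N^{2-2\alpha}$ for $1/4\le\alpha<1$.

In the generic case $k=0$, the bound \eqref{BE} is the classical rate $|\Lambda_N|^{-1/2}$ when $\alpha<d/4$.

\subsection{Joint limit}

Write $\sigma_{1,k}(f,g)$ and $\sigma_m(f,g)$ for the symmetric bilinear forms associated with the quadratic forms $\sigma_{1,k}(f)^2$ and $\sigma_m(f)^2$.

\begin{theorem}\label{T2}
Fix $k\in\{0,\dots,d\}$, $m\in\{2,3,5\}$ and $0<\alpha\le\max\{(d-k)/2,d/(2m)\}$. Let $X$ and $f_1,\dots,f_n$ satisfy the Assumption, with $k(f_i)\ge k$ and $m(f_i)\ge m$. Set
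\[
t_N^2:=G_k(N,2\alpha)+G_0(N,2m\alpha),\qquad \mu:=\lim_{N\to\infty}G_k(N,2\alpha)/t_N^2 .
\]
Then $t_N^{-1}(Z_N(f_1),\dots,Z_N(f_n))\stackrel d\to N(0,\Sigma)$, where
\[
\Sigma_{ij}=\mu\,\sigma_{1,k}(f_i,f_j)+(1-\mu)\,\sigma_m(f_i,f_j).
\]
\end{theorem}

The matrix $\Sigma$ need not have rank one. For $d=1$, $(k,m)=(1,2)$, $f_1=\lambda^2$, $f_2=\lambda^4$ and $\Var(X^2)>0$, it has rank two. Thus the product formula for the covariance in \cite[Theorem 2]{M} has to be replaced by the bilinear one.

\subsection{Values of the critical exponent}

\begin{theorem}\label{T3}
Let $X$ satisfy Assumption (1).

(1) For every $k\in\{0,\dots,d\}$ and $m\in\{2,3\}$ there is an entire function $f$, real on $\R$, with $k(f)=k$ and $m(f)=m$.

(2) The positive values of $\alpha_c(f)$ for smooth $f$ are exactly
\[
\frac d6,\qquad\frac d4,\qquad\frac j2\quad\Big(j\in\N,\ \frac d3\le j\le d\Big),
\]
together with $1/10$ if $d=1$ and $X$ is symmetric Bernoulli.

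(3) If $d\ge2$ and $f$ is a polynomial, then $\alpha_c(f)\in\{0,\ d/4,\ (d-1)/2,\ d/2\}$.
\end{theorem}

The indices depend only on $f|_I$, so for unbounded $X$ these examples may be cut off outside $I$. For $d\ge2$, the exponent $d/6$ corresponding to Case C is attained by $\sin(t_0\lambda)$, where $2t_0$ is a zero of the Bessel function $J_0$, but by no polynomial.

\medskip
The paper is organized as follows. Section 2 contains estimates on the Taylor expansion of the trace in the potential. In Section 3 we prove Theorem \ref{T1}, and in Sections 4 and 5 we prove Theorems \ref{T2} and \ref{T3}.

The idea that the lowest surviving order in $V$ determines the exponent, and the use of parity, come from \cite{BGW}. Contributions from faces of all codimensions are familiar from Szeg\H o-type expansions of expected traces \cite{D}. For the normal approximation we use Chatterjee's method \cite{C} in the form of \cite{LP}. Positivity of the variance is proved in \cite{BGW,GW} using the top-degree term of a polynomial. A smooth function has no such term, and we invert Abel transforms instead (Section 3.1).

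\section{Preliminaries}

If $X$ is bounded, we may multiply $f$ by a cutoff without changing $Z_N(f)$ or $f|_I$. So from now on $f$ is a Schwartz function, and we write $f(\lambda)=\int\hat f(t)e^{it\lambda}dt$. Constants $C$ never depend on $N$, on sites, or on the sets $\Lambda$ and potentials $v$ below. The letter $p$ denotes an exponent that may be taken arbitrarily large, at the cost of increasing $C$. For $\x=(x_1,\dots,x_j)$ we put $\dx:=1+\diam\{x_1,\dots,x_j\}$.

\subsection{Derivatives of the trace}

For finite $\Lambda$ and $v\in\R^\Lambda$, let $K_j^\Lambda(\x;v):=\partial_{v_{x_1}}\cdots\partial_{v_{x_j}}\Tr f(\Delta_\Lambda+v)$. This is understood to be $0$ if some $x_i\notin\Lambda$. Let $U(t)=e^{it(\Delta_\Lambda+v)}$. From $\partial_{v_x}\Tr U(t)=itU(t)(x,x)$ and Duhamel's formula we get
\begin{equation}\label{duh}
K_j^\Lambda(\x;v)=\sum_\pi\int\hat f(t)(it)^j\int_{{\cal S}_j}\prod_{l=1}^jU(\tau_lt)(x_{\pi(l)},x_{\pi(l+1)})\,d\tau\,dt .
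\end{equation}
Here $\pi$ runs over the permutations of $\{1,\dots,j\}$ with $\pi(1)=1$, and $\pi(j+1):=1$. The simplex ${\cal S}_j=\{\tau_l\ge0,\ \sum_{l=1}^j\tau_l=1\}$ carries the measure $d\tau_1\cdots d\tau_{j-1}$. We also use \eqref{duh} as a definition when $\Lambda=\Z^d$ and $v=0$.

\begin{lemma}\label{kernel}
(1) $|K_j^\Lambda(\x;v)|\le C\dx^{-p}$.

(2) If $x_1\in\Lambda\subset\Lambda'$ and $v\in\R^{\Lambda'}$, then
\[
|K_j^{\Lambda'}(\x;v)-K_j^\Lambda(\x;v)|\le C\dx^{-p}\dist(x_1,\Lambda'\setminus\Lambda)^{-p}.
\]
Both statements also hold for the set $\Z^d$ with $v=0$. In particular $K_j=K_j^{\Z^d}(\,\cdot\,;0)$.
\end{lemma}

\begin{proof}
The Dyson expansion around $e^{itv}$ writes $U(t)(x,y)$ as a sum over nearest-neighbor paths in $\Lambda$ from $x$ to $y$. Since $v$ is real, a path of length $n$ contributes at most $|t|^n/n!$ in modulus. So the paths of length at least $L$ contribute at most $\sum_{n\ge L}(2d|t|)^n/n!\le e^{2de|t|-L}$. Also
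\[
\min\{2,e^{2de|t|-L}\}\le C(1+|t|)^p(1+L)^{-p}.
\]
By unitarity, the right side therefore bounds $|U(t)(x,y)|$ with $L=|x-y|$. Inserting this into \eqref{duh} gives (1).

With $L=\dist(x,\Lambda'\setminus\Lambda)$, the same expression bounds the difference between the entries $U(t)(x,y)$ for $\Lambda$ and for $\Lambda'$, where $x,y\in\Lambda$. Indeed, only paths that visit $\Lambda'\setminus\Lambda$ contribute to the difference. Let $r=\dist(x_1,\Lambda'\setminus\Lambda)$. If $\diam\x\ge r/2$, then (2) follows from (1) with $2p$. Otherwise either both kernels vanish, or all $x_i$ lie in $\Lambda$ at distance at least $r/2$ from $\Lambda'\setminus\Lambda$. In the latter case we replace the factors in \eqref{duh} one at a time and obtain the bound $Cr^{-2p}\le C\dx^{-p}r^{-p}$.
\end{proof}

The kernel $K_j$ is symmetric in its arguments. It is invariant under translations and under $\x\mapsto-\x$.

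\begin{lemma}\label{parity}
The kernels $K^\Lambda_j(\,\cdot\,;0)$ and $K_j$ depend only on $f_e$ if $j$ is even, and only on $f_o$ if $j$ is odd. They vanish if that part is a polynomial of degree less than $j$.

If $f_e=a_0+a_2\lambda^2$, the quadratic Taylor term of $\Tr f(\Delta_\Lambda+v)$ is $a_2\sum_xv_x^2$. If $f_o=c\lambda^5+a\lambda^3+b\lambda$, the quintic term is $c\sum_xv_x^5$ and the cubic term is
\begin{equation}\label{cubic}
\sum_{x\in\Lambda}v_x\Big(av_x^2+5c\sum_{y\in\Lambda,\ |y-x|=1}(v_x^2+v_y^2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
For finite $\Lambda$ the spectrum of $\Delta_\Lambda$ lies in the interior of $I$, so only $f|_I$ matters for small $v$. Conjugation by $(-1)^{x\cdot(1,\dots,1)}$ sends $\Delta_\Lambda+v$ to $-(\Delta_\Lambda-v)$. Hence the trace is even in $v$ for even $f$, and odd in $v$ for odd $f$. The remaining claims follow by expanding powers. In particular, the cubic part of $\Tr(\Delta_\Lambda+v)^5$ is $5\Tr(v^3\Delta_\Lambda^2)+5\Tr(v^2\Delta_\Lambda v\Delta_\Lambda)$; compare \cite[Lemma 4.2]{GW}.
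\end{proof}

Similarly, the substitution $\theta\mapsto\theta+(\pi,\dots,\pi)$ shows that $\gamma(2j)$ depends only on $f_o$. If $f_o$ is a polynomial with leading term $c\lambda^{2n+1}$, then $\gamma(2n,0,\dots,0)=(2n+1)c$. Therefore
\begin{equation}\label{poly}
k(f)\le1\quad\text{whenever $f_o$ is a non-zero polynomial.}
\end{equation}

\subsection{The linear term and the faces of the cube}

In this subsection $x_i$ denotes the $i$-th coordinate of $x\in\Lambda_N$. Put
\[
\rho_i(x):=\min\{x_i,N+1-x_i\},\qquad\rho(x):=\min_i\rho_i(x),\qquad
\pi_l(x):=\sum_{|S|=l}\ \prod_{i\in S}\rho_i(x)^{-2},
\]
where $S\subset\{1,\dots,d\}$. Then $\rho(x)=\dist(x,\Z^d\setminus\Lambda_N)\le|x|$ and $\rho^{-2}\le\pi_1$. Also $\pi_0=1$, and $\pi_{l'}\le C\pi_l$ for $l'\ge l$.

Let $w_x:=|x|^{-\alpha}$ on $\Lambda_N$ and $w_x:=0$ elsewhere. For $x\in\Lambda_N$ and $y\in\Z^d$,
\begin{equation}\label{w}
w_y\le w_x(1+|x-y|)^\alpha,\qquad|w_y-w_x|\le C\frac{w_x}{\rho(x)}(1+|x-y|)^{\alpha+1}.
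\end{equation}
The second bound follows from the first if $|x-y|\ge\rho(x)/2$, and from the mean value theorem otherwise. We also note that, by \eqref{G},
\begin{equation}\label{small}
G_{l'}(N,s')=o(G_l(N,s))+O(1)\qquad\text{if }l'+s'>l+s .
\end{equation}

\begin{lemma}\label{layer}
For $0\le l\le d$ and $s>0$ we have $\sum_{x\in\Lambda_N}\pi_l(x)|x|^{-s}\le CG_l(N,s)$. If $s>d-l$ and $R\ge1$, the part of this sum with $|x|\ge R$ is at most $CR^{d-l-s}$.
\end{lemma}

\begin{proof}
Fix $S$. Replace each $x_i$, $i\in S$, by the nearer of $1$ and $N$. This gives a point $y$ on a face $F$ of codimension $l$, with $|y|\le2|x|$. The point $x$ is determined by $F$, $y$ and $(\rho_i(x))_{i\in S}$. Since $\sum_jj^{-2}<\infty$, the first claim follows. For the second, use $3|x|\ge|y|+R$ and $\sum_{y\in F}(|y|+R)^{-s}\le CR^{d-l-s}$.
\end{proof}

\begin{lemma}\label{linear}
Let $a_N(x):=K_1^{\Lambda_N}(x;0)=f'(\Delta_{\Lambda_N})(x,x)$ and $k=k(f)$. Then $|a_N(x)|\le C\pi_k(x)$, and
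\[
\eta^2\sum_{x\in\Lambda_N}a_N(x)^2w_x^2=\big(\sigma_{1,k}(f)^2+o(1)\big)G_k(N,2\alpha)+O(1).
\]
\end{lemma}

\begin{proof}
The function $\gamma$ decays rapidly and is invariant under permutations and sign changes of the coordinates. We use the method of images. Extend functions on $\Lambda_N$ to $\Z^d$ so that they are odd and $2(N+1)$-periodic in each variable. The extension intertwines $\Delta_{\Lambda_N}$ with $\Delta$, and hence $f'(\Delta_{\Lambda_N})$ with convolution by $\gamma$. Thus
\[
a_N(x)=\sum_{\epsilon\in\{\pm1\}^d}\ \sum_{n\in\Z^d}\epsilon_1\cdots\epsilon_d\ \gamma\big(x-\epsilon x+2(N+1)n\big),\qquad \epsilon x:=(\epsilon_ix_i)_i .
\]
As $n_i$ varies, the $i$-th coordinate of the argument has least modulus $0$ if $\epsilon_i=1$, and $2\rho_i(x)$ if $\epsilon_i=-1$. All its other values have modulus at least $N+1$. Let $\rho_S(x)$ be the vector with coordinates $\rho_i(x)$ for $i\in S$ and $0$ for $i\notin S$. Then
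\[
a_N(x)=\sum_S(-1)^{|S|}\gamma(2\rho_S(x))+O(N^{-p}).
\]
The terms with $|S|<k$ vanish by the definition of $k$. Since $|\gamma(2\rho_S)|\le C\prod_{i\in S}\rho_i^{-2}$ and $N^{-2d}\le\pi_d$, we get $|a_N|\le C\pi_k$.

If $G_k(N,2\alpha)$ is bounded, the second claim now follows from Lemma \ref{layer}. Otherwise $k<d$, and the same bounds give
\[
a_N^2=\sum_{|S|=k}\gamma(2\rho_S)^2+O(\pi_{k+1}).
\]
The error contributes $o(G_k(N,2\alpha))$ by Lemma \ref{layer} and \eqref{small}. The pairs $(S,x)$ with $\rho_i(x)>N/2$ for some $i\in S$ contribute $O(1)$.

Group the remaining pairs according to $j=(\rho_i(x))_{i\in S}\in\N^k$. For given $j$, the points $x$ fill one translate of each face of codimension $k$, by a vector of length at most $|j|$. The sum of $w_x^2$ over these translates is at most $CG_k(N,2\alpha)$ uniformly in $j$, as in Lemma \ref{layer}. For fixed $j$ it equals $(1+o(1))G_k(N,2\alpha)$, because $|y+z|/|y|\to1$ as $|y|\to\infty$ for fixed $z$. Dominated convergence in $j$ finishes the proof.
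\end{proof}

\subsection{Some lemmas on resampling}

Let $\{X'_x\}$ be an independent copy of $\{X_x\}$. For a function $F$ of $\{X_x\}$, let $D_xF$ be $F$ minus its value after $X_x$ is replaced by $X'_x$. For $q\ge2$,
\begin{equation}\label{ES}
\|F-\E F\|_q^2\le C_q\sum_x\|D_xF\|_q^2 .
\end{equation}
For $q=2$ this is the Efron--Stein inequality. In general it follows from the inequalities of Burkholder and Minkowski, since the increments of the Doob martingale of $F$ are conditional expectations of the $D_xF$.

\begin{lemma}\label{normal}
Let $F$ be a centered function of $\{X_x\}_{x\in\Lambda}$, $\Lambda$ finite, with variance $\sigma^2\in(0,\infty)$. Suppose that $\|D_xF\|_6\le\beta_x$, and that $\|D_yD_xF\|_4\le\beta_x(1+|x-y|)^{-d-1}$ for $y\ne x$. Then
\[
\sup_{y\in\R}|{\bf P}(F\le\sigma y)-\Phi(y)|\le C_d\Big(\sigma^{-2}\Big(\sum_x\beta_x^4\Big)^{1/2}+\sigma^{-3}\sum_x\beta_x^3\Big).
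\]
\end{lemma}

\begin{proof}
Let $n=|\Lambda|$. For $A\subset\Lambda\setminus\{x\}$, let $(D_xF)^A$ be $D_xF$ with $X_y$ replaced by $X'_y$ for all $y\in A$. Let $c_A^{-1}=\binom n{|A|}(n-|A|)$, so that $\sum_{A\not\ni x}c_A=1$. Put
\[
\Gamma=\frac12\sum_x\sum_{A\not\ni x}c_A\,D_xF\,(D_xF)^A,\qquad
\Gamma'=\frac12\sum_x\sum_{A\not\ni x}c_A\,D_xF\,|(D_xF)^A| .
\]
By \cite[Theorem 4.2]{LP}, the supremum in the lemma is at most an absolute constant times
\[
\sigma^{-2}\big(\sqrt{\Var\Gamma}+\sqrt{\Var\Gamma'}\big)+\sigma^{-3}\sum_x\|D_xF\|_6^3 .
\]

Resample the pair $(X_y,X'_y)$. If $y\ne x$, each of $D_xF$ and $(D_xF)^A$ changes by a variable distributed as $D_yD_xF$. By H\"older's inequality, the products in $\Gamma$ and $\Gamma'$ then change by at most $2\beta_x^2(1+|x-y|)^{-d-1}$ in $L^2$. This bound is also true for $y=x$. The Efron--Stein inequality for the pairs and Young's convolution inequality give $\Var\Gamma+\Var\Gamma'\le C\sum_x\beta_x^4$.
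\end{proof}

We denote the Taylor terms and the remainders by
\[
T_j:=\frac1{j!}\sum_{\x\in\Lambda_N^j}K_j^{\Lambda_N}(\x;0)V(x_1)\cdots V(x_j),\qquad
R_j=R_j^N:=\Tr f(H_{\alpha,N})-\sum_{i=0}^{j-1}T_i ,
\]
where $T_0=\Tr f(\Delta_{\Lambda_N})$.

\begin{lemma}\label{rem}
Let $j\ge2$, $2\le q<\infty$ and $x,y\in\Lambda_N$, $x\ne y$.

(1) $\|D_xR_j\|_q\le Cw_x^j$ and $\|D_yD_xR_j\|_q\le Cw_x^j(1+|x-y|)^{-d-1}$.

(2) If $N'>N$ and $|x|\le N/2$, then $\|D_x(R_j^{N'}-R_j^N)\|_q\le CN^{-p}$.

(3) If $X$ is bounded, then $|R_j|\le C\sum_xw_x^j$.
\end{lemma}

\begin{proof}
Regard $R_j$ as a function $r(v)$ of the potential. For $l=0,1,2$, Taylor's formula shows that $\partial_{v_{x_1}}\cdots\partial_{v_{x_l}}r(v)$ is an average over $t\in[0,1]$ of
\[
\frac1{(j-l)!}\sum_{x_{l+1},\dots,x_j}K_j^{\Lambda_N}(\x;tv)\,v_{x_{l+1}}\cdots v_{x_j},
\]
with respect to a probability measure that depends only on $j-l$.

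Put $Y_z=|X_z|+|X'_z|$. The difference $D_xR_j$ is the integral of $\partial_{v_x}r$ over a segment of length at most $w_xY_x$. Likewise $D_yD_xR_j$ is the integral of $\partial_{v_x}\partial_{v_y}r$ over a rectangle with sides at most $w_xY_x$ and $w_yY_y$. On these sets $|v_z|\le w_zY_z$ for all $z$. By Lemma \ref{kernel}(1) and \eqref{w}, each of $|R_j|$, $|D_xR_j|$ and $|D_yD_xR_j|$ is at most
\[
C\sum_\x w_{x_1}^j\dx^{j\alpha-p}\,Y_{x_1}\cdots Y_{x_j}.
\]
The sum is over all $\x$, over those with $x_1=x$, and over those with $(x_1,x_2)=(x,y)$, respectively. Taking $p$ large proves (1) and (3). For (2), repeat the argument with $K_j^{\Lambda_{N'}}-K_j^{\Lambda_N}$, using Lemma \ref{kernel}(2) and $\dist(x,\Lambda_{N'}\setminus\Lambda_N)\ge N/2$.
\end{proof}

\section{Proof of Theorem 1}

We first find the functions for which $\sigma_2$ or $\sigma_3$ vanishes. We then decompose $Z_N$ and prove (1) and (2).

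\subsection{Positivity of the variance}

For $g\in C^\infty(I)$ and $u\in[0,1]^d$ let
\[
M_g(u):=\int_{\T^d}g\Big(2\sum_i\sqrt{u_i}\cos\theta_i\Big)d\theta .
\]
Differentiating in $u_i$ and integrating by parts in $\theta_i$, we find for every multi-index $\nu$ that
\begin{equation}\label{dM}
\partial^\nu M_g(u)=c_\nu\int_{\T^d}g^{(2|\nu|)}\Big(2\sum_i\sqrt{u_i}\cos\theta_i\Big)\prod_i\sin^{2\nu_i}\theta_i\,d\theta,\qquad c_\nu>0 .
\end{equation}
In particular $M_g$ is smooth on the closed cube. We write ${\bf 1}=(1,\dots,1)$.

\begin{lemma}\label{abel}
Let $b\ge0$ and $|\nu|\ge1$. Suppose that
\[
\int_0^1\big(\tau(1-\tau)\big)^b\,(\partial^\nu M_g)\big({\bf 1}-4\tau(1-\tau)s\big)\,d\tau=0\qquad\text{for all }s\in[0,1]^d .
\]
Then the even part of $g$ is a polynomial of degree less than $2|\nu|$ on $I$.
\end{lemma}

\begin{proof}
We use the classical uniqueness theorem for Abel's equation: if $a>-1$, $\psi\in L^1(0,1)$ and $\int_0^r\psi(y)(r-y)^ady=0$ for $0<r\le1$, then $\psi=0$ a.e.

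Replace $s$ by $rs$ in the hypothesis and substitute $y=4\tau(1-\tau)r$. We obtain
\[
\int_0^ry^b\,(\partial^\nu M_g)({\bf 1}-ys)\,(r-y)^{-1/2}dy=0,\qquad0<r\le1 .
\]
Hence $\partial^\nu M_g=0$ on $[0,1]^d$.

Let $h$ be the even part of $g^{(2|\nu|)}$, and let $\tilde h(y)=\sum_{\epsilon\in\{\pm1\}^d}h(\epsilon\cdot y)$ for $y\in[0,2]^d$. By \eqref{dM}, $A_1\cdots A_d\tilde h=0$, where $A_i$ acts in the $i$-th variable by
\[
(A_i\psi)(u)=\int_0^{\pi/2}\psi(2\sqrt u\cos\phi)\sin^{2\nu_i}\phi\,d\phi
=\frac1{2u^{\nu_i}}\int_0^u\frac{\psi(2\sqrt y)}{\sqrt y}(u-y)^{\nu_i-1/2}dy .
\]
Each $A_i$ preserves continuity and is injective on continuous functions. So $\tilde h=0$.

Take $y=(t,\dots,t,0,\dots,0)$ with $l$ entries equal to $t\in[0,2]$. Then $\sum_{i=0}^l\binom lih((l-2i)t)=0$. Since $h$ is even, induction on $l$ shows that $h=0$ on $[-2l,2l]$ for $l=1,\dots,d$. Thus $h=0$ on $I$.
\end{proof}

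\begin{lemma}\label{pos}
$\sigma_2(f)=0$ if and only if $f_e\in{\cal E}$. Likewise, $\sigma_3(f)=0$ if and only if $f_o\in{\cal O}$.
\end{lemma}

\begin{proof}
{\it Step 1: Fourier transform of the kernels.}
For $j=2,3$ and $\xi^1,\dots,\xi^j\in\R^d$ put
\[
\hat K_j(\xi^1,\dots,\xi^j):=\sum_{x_2,\dots,x_j}K_j(\x)\exp\Big(-i\sum_{l=1}^j\xi^l\cdot(x_l-x_{l+1})\Big),\qquad x_1=x_{j+1}=0 .
\]
By Lemma \ref{kernel} this series can be differentiated term by term. The matrix $e^{it\Delta}$ is symmetric, so for $j=3$ the two permutations in \eqref{duh} contribute equally. Moreover, $e^{it\Delta}(x,y)e^{-i\xi\cdot(x-y)}$ is the kernel of the Fourier multiplier $e^{itE(\theta+\xi)}$. Therefore
\begin{equation}\label{Khat}
\hat K_j=(j-1)!\int_{{\cal S}_j}\int_{\T^d}f^{(j)}\Big(\sum_l\tau_lE(\theta+\xi^l)\Big)d\theta\,d\tau
=(j-1)!\int_{{\cal S}_j}M_{f^{(j)}}(u)\,d\tau,
\end{equation}
where
\[
u_n=\Big|\sum_l\tau_le^{i\xi^l_n}\Big|^2=1-2\sum_{l<l'}\tau_l\tau_{l'}\big(1-\cos(\xi^l_n-\xi^{l'}_n)\big),\qquad n=1,\dots,d .
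\]
The second equality in \eqref{Khat} follows by shifting each $\theta_n$. If $\xi^j=\xi$ and the other $\xi^l$ are zero, then
\[
u={\bf 1}-4\tau_j(1-\tau_j)s,\qquad s_n=\sin^2(\xi_n/2).
\]

{\it Step 2: second order.}
If $\sigma_2(f)=0$, then $K_2(0,y)=0$ for $y\ne0$. Hence
\[
\hat K_2(0,\xi)=\int_0^1M_{f''}({\bf 1}-4\tau(1-\tau)s)\,d\tau
\]
does not depend on $s$. Differentiate in $s_1$ and apply Lemma \ref{abel} with $b=|\nu|=1$. This gives $f_e=a_0+a_2\lambda^2$. For any such $f_e$, Lemma \ref{parity} gives $\sigma_2(f)^2=a_2^2\Var(X^2)$. The first claim follows.

{\it Step 3: if $\sigma_3(f)=0$, then $f_o$ is a polynomial of degree at most $5$.}
By assumption, $K_3$ vanishes on all triples of distinct points.

Let $d\ge2$. The derivative $\partial_{\xi^1_1}\partial_{\xi^2_2}$ removes from $\hat K_3$ the terms with $x_1=x_2$ or $x_2=x_3$. The remaining terms have $x_3=x_1$, so they do not depend on $\xi^3$. On the other hand, at $(\xi^1,\xi^2,\xi^3)=(0,0,\xi)$ we have
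\[
\partial_{\xi^1_1}u_1=2\tau_1\tau_3\sin\xi_1,\qquad\partial_{\xi^2_2}u_2=2\tau_2\tau_3\sin\xi_2 .
\]
Integrating over $\tau_1$ with $\tau_3=\tau$ fixed, we get from \eqref{Khat}
\[
\partial_{\xi^1_1}\partial_{\xi^2_2}\hat K_3(0,0,\xi)=\frac43\sin\xi_1\sin\xi_2\int_0^1\tau^2(1-\tau)^3(\partial_1\partial_2M_{f'''})({\bf 1}-4\tau(1-\tau)s)\,d\tau .
\]
This is constant in $\xi$ and zero at $\xi=0$. By continuity the integral vanishes for all $s\in[0,1]^d$. The symmetry $\tau\leftrightarrow1-\tau$ allows us to replace $\tau^2(1-\tau)^3$ by $\frac12\tau^2(1-\tau)^2$. Lemma \ref{abel} with $b=|\nu|=2$ shows that the even function $f_o'''$ is a polynomial of degree at most $2$.

Let $d=1$. We claim that $K_3(\x)$ depends only on $\diam\x$. By \eqref{duh} it suffices to check this with $f$ replaced by $\varphi(\lambda)=e^{it\lambda}$. Differentiate Cauchy's formula in finite volume and let $\Lambda\uparrow\Z$. The kernel for $\varphi$ is then
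\[
\frac1{\pi i}\oint_{|\zeta|=3}\varphi'(\zeta)\,g_\zeta(x_1-x_2)g_\zeta(x_2-x_3)g_\zeta(x_3-x_1)\,d\zeta,\qquad g_\zeta(x):=(\zeta-\Delta)^{-1}(x,0).
\]
Here $g_\zeta(x)=g_\zeta(0)\omega^{|x|}$, where $\omega+\omega^{-1}=\zeta$ and $|\omega|<1$. The three distances add up to $2\diam\x$, which proves the claim.

Every diameter $\ge2$ is attained by three distinct points, so $K_3(\x)=0$ whenever $\diam\x\ge2$. Thus $\hat K_3(0,0,\xi)$ is an even trigonometric polynomial of degree at most one, that is, an affine function of $s$. By \eqref{Khat} it equals
\[
2\int_0^1(1-\tau)M_{f'''}(1-4\tau(1-\tau)s)\,d\tau=\int_0^1M_{f'''}(1-4\tau(1-\tau)s)\,d\tau .
\]
Differentiate twice in $s$ and apply Lemma \ref{abel} with $b=\nu=2$. Again $f_o'''$ has degree at most $2$.

{\it Step 4: polynomials of degree at most $5$.}
Let $f_o=c\lambda^5+a\lambda^3+b\lambda$. By \eqref{cubic}, $\kappa(0)=6(a+10dc)$ and $\kappa(y)=10c$ for $|y|=1$. All other values of $\kappa$ vanish, as does $K_3$ on distinct triples. Hence
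\[
\sigma_3(f)^2=\Var\big((a+10dc)X^3+10dc\,\eta^2X\big)+50dc^2\big(\eta^2\Var(X^2)+\E[X^3]^2\big).
\]
If $\Var(X^2)>0$, this vanishes exactly when $c=a=0$. If $X$ is symmetric Bernoulli, it equals $(a+20dc)^2\eta^6$. The second claim follows.
\end{proof}

By Lemma \ref{pos}, the symmetries of $\gamma$, and the definitions of $k=k(f)$ and $m=m(f)$,
\begin{equation}\label{positive}
\sigma_m(f)>0\ \text{ if }m<\infty,\qquad\sigma_{1,k}(f)>0\ \text{ if }k<d .
\end{equation}

\subsection{Decomposition of the fluctuation}

If $m(f)=\infty$, then $T_j=0$ and $K_j=0$ for all $j\ge3$ by Lemma \ref{parity}. In that case, for the rest of Section 3, $m$ denotes a fixed integer larger than $\max\{5,d/\alpha\}$, and $\sigma_m:=0$. The sums $G_0(N,s)$ with $s\ge m\alpha$ are then bounded, so this convention does not affect the statement.

By Lemma \ref{parity}, the terms $T_j$ with $2\le j<m$ are deterministic, with the single exception of $T_3$ when $m=5$. In that case $X^2=\eta^2$ and $a=-20dc$, so \eqref{cubic} gives $T_3=\sum_xb_N(x)X_x$ with
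\[
b_N(x)=5c\eta^2w_x\Big(\sum_{y\in\Lambda_N,\ |y-x|=1}(w_x^2+w_y^2)-4dw_x^2\Big).
\]
If $\rho(x)\ge2$, the bracket is a sum of second differences of $|x|^{-2\alpha}$, and so is $O(w_x^2|x|^{-2})$. If $\rho(x)=1$, it is $O(w_x^2)$. Since $k\le1$ by \eqref{poly}, we obtain
\begin{equation}\label{b}
|b_N(x)|\le Cw_x^3\rho(x)^{-2}\le Cw_x^3\pi_k(x).
\end{equation}
Put $b_N=0$ if $m\ne5$. In all cases,
\begin{equation}\label{dec}
Z_N=L_N+R_m-\E[R_m],\qquad L_N:=\sum_{x\in\Lambda_N}\ell_N(x)X_x,\qquad\ell_N(x):=a_N(x)w_x+b_N(x).
\end{equation}
By Lemma \ref{linear}, \eqref{b} and Lemma \ref{rem}(1),
\begin{equation}\label{infl}
|\ell_N(x)|\le C\pi_k(x)w_x,\qquad\|D_xZ_N\|_q\le C\big(\pi_k(x)w_x+w_x^m\big).
\end{equation}

\subsection{Proof of (1)}

We have $2\alpha>d-k$ and $2m\alpha>d$. Let $N'>N$ and $x\in\Lambda_{N'}$.

If $|x|\le N/2$, then $b_{N'}(x)=b_N(x)$, and $a_{N'}(x)-a_N(x)=O(N^{-p})$ by Lemma \ref{kernel}(2). Together with Lemma \ref{rem}(2), this gives $\|D_x(Z_{N'}-Z_N)\|_q\le CN^{-p}$. For $|x|>N/2$ we apply \eqref{infl} to $Z_N$ and to $Z_{N'}$ separately, and sum using the second part of Lemma \ref{layer}. By \eqref{ES},
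\[
\|Z_{N'}-Z_N\|_q^2\le C_q\big(N^{d-k-2\alpha}+N^{d-2m\alpha}\big)\le C_qN^{-2\varepsilon},
\]
with $\varepsilon>0$ independent of $q$ and $N'$.

So $Z_N$ converges in every $L^q$ to a limit $Q$, and $\|Z_N-Q\|_q\le C_qN^{-\varepsilon}$. For $q>1/\varepsilon$ we get $\sum_N\E|Z_N-Q|^q<\infty$. Hence $Z_N\to Q$ a.s.

If $X$ is bounded, then \eqref{infl}, Lemma \ref{layer} and Lemma \ref{rem}(3) give
\[
|Z_N|\le C\big(G_k(N,\alpha)+G_0(N,m\alpha)\big).
\]
This is bounded in $N$ when $\alpha>2\alpha_c$. \qed

\subsection{Proof of (2)}

Let $t_N^2=G_k(N,2\alpha)+G_0(N,2m\alpha)$. Since $\alpha\le\alpha_c$, we have $t_N\to\infty$. By \eqref{positive}, each unbounded term of $t_N^2$ has a positive coefficient in $s_N^2$. So $s_N/t_N$ is bounded above and away from zero, and $s_N\to\infty$.

\medskip
(i) {\it The linear term.}
By \eqref{b}, Lemma \ref{layer} and \eqref{small}, $\sum_xb_N(x)^2\le CG_k(N,6\alpha)=o(t_N^2)$. Lemma \ref{linear} then gives
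\[
\Var L_N=\sigma_{1,k}^2G_k(N,2\alpha)+o(t_N^2).
\]

(ii) {\it Negligible terms.}
Since $\E[X_x]=0$, we have $\Cov(X_x,R_m)=\E[X_xD_xR_m]$, which is $O(w_x^m)$ by Lemma \ref{rem}. Therefore
\[
|\Cov(L_N,R_m)|\le C\sum_x\pi_k(x)w_x^{m+1}\le CG_k(N,(m+1)\alpha)=o(t_N^2).
\]
Also $R_m=T_m+R_{m+1}$, and \eqref{ES} gives $\Var R_{m+1}\le CG_0(N,2(m+1)\alpha)=o(t_N^2)$.

\medskip
(iii) {\it The bulk term.}
Define a stationary field and a weighted sum by
\[
W_x:=\frac1{m!}\sum_{\x\in(\Z^d)^m,\ x_1=x}K_m(\x)X_{x_1}\cdots X_{x_m},\qquad B_N:=\sum_{x\in\Lambda_N}w_x^mW_x .
\]
The series converges absolutely in every $L^q$. The difference $m!\,(T_m-B_N)$ is a sum of the monomials $X_{x_1}\cdots X_{x_m}$, $x_1\in\Lambda_N$, with coefficients
\[
K_m^{\Lambda_N}(\x;0)w_{x_1}\cdots w_{x_m}-K_m(\x)w_{x_1}^m=O\big(w_{x_1}^m\rho(x_1)^{-1}\dx^{-p}\big).
\]
Here we used Lemma \ref{kernel} with $\Lambda'=\Z^d$, and \eqref{w}. It follows that
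\[
\|D_y(T_m-B_N)\|_2\le C\sum_{x\in\Lambda_N}w_x^m\rho(x)^{-1}(1+|x-y|)^{-d-1}.
\]
By \eqref{ES}, Young's inequality and Lemma \ref{layer},
\[
\Var(T_m-B_N)\le C\sum_xw_x^{2m}\rho(x)^{-2}\le CG_1(N,2m\alpha)=o(t_N^2).
\]

Monomials with no common site are independent, so $\Cov(W_0,W_z)=O((1+|z|)^{-p})$. Using \eqref{w} again,
\[
\Var B_N=G_0(N,2m\alpha)\sum_z\Cov(W_0,W_z)+O\Big(\sum_xw_x^{2m}\rho(x)^{-1}\Big).
\]
By the Cauchy--Schwarz inequality the error is at most $C\big(G_0(N,2m\alpha)G_1(N,2m\alpha)\big)^{1/2}=o(t_N^2)$.

\medskip
(iv) {\it The constant.}
We check that $\sum_z\Cov(W_0,W_z)=\sigma_m^2$. For $m>5$ we have $W_x=0$, and for $m=5$ we have $W_x=cX_x^5$. These cases are immediate.

Let $m=2$ or $3$. In each monomial, write every power $X_y^n$ as its mean plus a centered variable. This gives the Hoeffding decomposition $W_x=\sum_AW_{x,A}$ over finite sets $A\subset\Z^d$. Components belonging to different sets are orthogonal. With $U_A:=\sum_xW_{x,A}$, translation invariance gives
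\[
\sum_z\Cov(W_0,W_z)=\sum_{A\ne\emptyset}\E[W_{0,A}U_A]=\sum_{A\ni0}\frac{\E[U_A^2]}{|A|}.
\]
For $m=2$ the components are
\[
U_{\{0\}}=\tfrac12K_2(0,0)(X_0^2-\eta^2),\qquad U_{\{0,y\}}=K_2(0,y)X_0X_y .
\]
For $m=3$, since $K_3(0,y,y)=\kappa(y)$, they are
\begin{align*}
U_{\{0\}}&=\frac{\kappa(0)}6\big(X_0^3-\E[X^3]\big)+\frac{\eta^2}2\sum_{y\ne0}\kappa(y)X_0,\\
U_{\{0,y\}}&=\frac{\kappa(y)}2\big((X_0^2-\eta^2)X_y+X_0(X_y^2-\eta^2)\big),\\
U_{\{0,y,z\}}&=K_3(0,y,z)X_0X_yX_z .
\end{align*}
Substituting these gives the formulas for $\sigma_2^2$ and $\sigma_3^2$. Combining (i)--(iv) with \eqref{dec}, we get $\Var Z_N=s_N^2+o(t_N^2)$. Thus $\Var Z_N/s_N^2\to1$.

\medskip
(v) {\it Normal approximation.}
For $y\ne x$ we have $D_yD_xL_N=0$. By \eqref{infl} and Lemma \ref{rem}(1), Lemma \ref{normal} applies to $Z_N$ with $\beta_x=C(\pi_k(x)w_x+w_x^m)$. Lemma \ref{layer} gives
\[
\sum_x\beta_x^2\le Ct_N^2,\qquad\sum_x\beta_x^4\le C\big(G_k(N,4\alpha)+G_0(N,4m\alpha)\big)\le Ct_N^2 .
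\]
Since $\sum\beta_x^3\le(\sum\beta_x^2)^{1/2}(\sum\beta_x^4)^{1/2}$, we obtain \eqref{BE}. The CLT follows because $s_N\to\infty$. \qed

\section{Proof of Theorem 2}

By \eqref{G}, $t_N\to\infty$ and the limit $\mu$ exists. The conditions $k(f)\ge k$ and $m(f)\ge m$ are linear in $f$, so they hold for every real linear combination $f$ of $f_1,\dots,f_n$.

If $k(f)>k$, then $\sigma_{1,k}(f)=0$, and the first term of $s_N(f)^2$ is $o(t_N^2)$ by \eqref{small}. If $m(f)>m$, then $\sigma_m(f)=0$ by Lemma \ref{pos} or by the definition of $\sigma_5$, and the second term of $s_N(f)^2$ is $o(t_N^2)$. In all cases, therefore,
\[
\frac{s_N(f)^2}{t_N^2}\to\sigma^2:=\mu\,\sigma_{1,k}(f)^2+(1-\mu)\,\sigma_m(f)^2 .
\]

If $\alpha\le\alpha_c(f)$, Theorem \ref{T1}(2) gives $Z_N(f)/t_N\stackrel d\to N(0,\sigma^2)$. If $\alpha>\alpha_c(f)$, then $s_N(f)$ is bounded, so $\sigma=0$, and $Z_N(f)/t_N\to0$ by Theorem \ref{T1}(1). The Cram\'er--Wold theorem completes the proof. \qed

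\section{Proof of Theorem 3}

(1) In terms of the Bessel functions $J_n$,
\[
\int_{\T^d}\cos(tE(\theta))e^{2ij\cdot\theta}d\theta=\prod_{n=1}^d(-1)^{j_n}J_{2j_n}(2t),\qquad j\in\Z^d .
\]
Choose $t_0>0$ with $J_0(2t_0)=0$. This zero is simple, so $J_1(2t_0)=-J_0'(2t_0)\ne0$. The identity $J_0(z)+J_2(z)=2J_1(z)/z$ then shows that $J_2(2t_0)\ne0$. Let
\[
f(\lambda):=\frac{\partial^{d-k}}{\partial t^{d-k}}\,\frac{\sin(t\lambda)}t\Big|_{t=t_0},
\qquad\text{so that}\qquad
\gamma(2j)=\frac{\partial^{d-k}}{\partial t^{d-k}}\prod_{n=1}^d(-1)^{j_n}J_{2j_n}(2t)\Big|_{t=t_0}.
\]

If $j$ has fewer than $k$ non-zero coordinates, the product contains more than $d-k$ factors $J_0(2t)$, so $\gamma(2j)=0$. If $j$ consists of $k$ ones and $d-k$ zeros, the product has a zero of order exactly $d-k$ at $t_0$, so $\gamma(2j)\ne0$. Hence $k(f)=k$.

The function $f$ is entire, odd and not a polynomial, so $m(f)=3$. The function $f+\lambda^4$ has the same $k$, and $m=2$.

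\medskip
(2) By (1), the functions with $m\in\{2,3\}$ give exactly the numbers $\max\{j/2,d/4\}$ and $\max\{j/2,d/6\}$, $0\le j\le d$. These form the displayed list.

If $m=\infty$, then $f_o$ is linear. So $k=0$ or $k=d$, and $\alpha_c\in\{d/2,0\}$.

If $m=5$, then $X$ is symmetric Bernoulli, and $k\le1$ by \eqref{poly}. For $d\ge2$ this gives $\alpha_c\in\{d/2,(d-1)/2\}$, and both values are in the list. For $d=1$ it gives $\alpha_c\in\{1/2,1/10\}$. The value $1/10$ is attained by $\lambda^5-20\lambda^3+90\lambda$, for which $\gamma(0)=5\cdot6-60\cdot2+90=0$.

\medskip
(3) If $f_o\ne0$, then $k\le1$ by \eqref{poly}. Since $(d-1)/2\ge d/4$, we get $\alpha_c\in\{d/2,(d-1)/2\}$. If $f_o=0$, then $k=d$ and $m\in\{2,\infty\}$, so $\alpha_c\in\{d/4,0\}$. \qed

\end{document}
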